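# Lower Bounds for Policy Iteration under Every Action-Selection Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) solves a Markov Decision Problem (MDP) through a sequence of local improvements. On an MDP with $n$ states and $k\ge3$ actions, each iteration involves two decisions: which states to switch, and which improving actions to give them. The second decision can matter greatly. For instance, random actions bring Simple PI down to $O((2+\ln(k-1))^n)$ expected iterations. We ask how much action selection can guarantee on its own, and find that it guarantees very little. Our main result is an MDP and a state-selection strategy for which *every* action-selection strategy, even one that knows the optimal policy, takes $k^{n-O(\sqrt n)}$ iterations. The best previous bound for general $n$ and $k$ was $\Omega(k^{n/2})$, and it required the actions to be chosen badly. For fixed $n\ge2$ we determine the worst case up to constant factors: $\Theta(k^{n-1})$ under the best action selection, $\Theta(k^{n-1}\log k)$ under random selection, and $\Theta(k^n)$ under index-based or max-Q selection. We also show that the base of the bound for randomised Simple PI is asymptotically tight.

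## I. Introduction

A Markov Decision Problem (MDP) [1] has a set of states and a set of actions. Taking action $a$ at state $s$ earns a reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. We consider MDPs with non-terminal states $s_1,\dots,s_n$, one terminal state $s_0$, and $k$ actions. A *policy* $\pi$ assigns an action to each non-terminal state. In our MDPs every policy terminates with probability 1, and the *value* $V^\pi(s)$ is the expected total reward collected from $s$. The results also hold for discount factors close to 1 (Appendix B).

Policy Iteration (PI) [2] finds a policy that maximises all values. In each iteration, a *state-selection strategy* picks some improvable states, and an *action-selection strategy* gives each of them an improving action. No policy is repeated, so there are at most $k^n$ iterations.

Ashutosh et al. [3] studied lower bounds in terms of these two components. They exhibited a trajectory of length $\Omega(k^{n/2})$, along which both states and actions are chosen adversarially. They also proved "generic" bounds, which fix the action-selection strategy and hold for every state-selection strategy. They left open how far the exponent $n/2$ can be raised, and whether meaningful bounds hold for the standard *max-Q* strategy.

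We prove bounds that are generic in the opposite sense: they fix the state-selection strategy and hold for every action-selection strategy. Our main result is such a bound of $k^{n-4\sqrt n-2}$ iterations, for all $n$ and all $k\ge2$. The base $k$ is the largest possible, and the bound covers max-Q and random selection in particular.

The state selection behind this result is tailored to the MDP. We therefore also analyse a natural rule, *Persistent PI*, which differs from Simple PI only in staying with a state until that state is no longer improvable. It takes at least $\lfloor (k-1)/2\rfloor^{n-1}$ iterations under every action-selection strategy. Refining this bound and adding upper bounds gives the following worst cases, over MDPs and state-selection strategies, for each fixed $n\ge 2$.

| Action selection | Iterations |
|---|---|
| Best possible | $\Theta(k^{n-1})$ |
| Random (in expectation) | $\Theta(k^{n-1}\log k)$ |
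| Index-based or max-Q | $\Theta(k^n)$ |

Section II describes PI and Section III reviews earlier bounds. Section IV develops two tools, which we use in the constructions of Sections V–VII. Section VIII concludes.

## II. Policy Iteration

We write $\pi'\succeq\pi$ if $V^{\pi'}\ge V^\pi$ at every state, and $\pi'\succ\pi$ if in addition $V^{\pi'}\ne V^\pi$. The policy $\pi[s\leftarrow a]$ takes $a$ at $s$ and agrees with $\pi$ elsewhere.

**Policy evaluation.** The *gain* of action $a$ at state $s$ is
$$g^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),\qquad Q^\pi(s,a)=R(s,a)+\sum_{s'}T(s,a,s')V^\pi(s').$$
The value function is the unique solution of the equations $g^\pi(s,\pi(s))=0$ with $V^\pi(s_0)=0$.

**Policy improvement.** An action is *improving* if its gain is positive, and a state is *improvable* if it has such an action. Let $T_{\pi'}$ be the transition matrix of $\pi'$ on the non-terminal states. Subtracting the evaluation equations of two policies gives the standard identity
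$$V^{\pi'}-V^\pi=(I+T_{\pi'}+T_{\pi'}^2+\cdots)\,g^\pi(\cdot,\pi'(\cdot)).\tag{1}$$
Hence switching one or more states to improving actions yields $\pi'\succ\pi$, and a policy with no improvable state is optimal.

**Lines and turns.** A *line* in direction $s$ consists of the $k$ policies that agree with a given policy outside $s$. By (1), the sign of $g^\pi(s,a)$ determines whether $\pi[s\leftarrow a]$ is better than, equal in value to, or worse than $\pi$. So each line is totally ordered up to ties (compare the line theorem of [4]).

To give $s$ a *turn* is to switch $s$ alone, repeatedly, for as long as it is improvable. A turn may be empty. We say that $\pi(s)$ is *strictly best* at $\pi$ if every other action at $s$ has negative gain. Identical copies of an action count as the same action here.

**Lemma 1 (Turns).** *If $\pi(s)$ is strictly best at $\pi$, then a turn of $s$ that starts on the line through $\pi$ in direction $s$ ends at $\pi$, however the actions are selected.*

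*Proof.* The turn moves strictly upwards in the line and can stop only at its top, which is $\pi$. ∎

**Switching rules.** Simple PI [5] switches the improvable state of largest index. *Persistent PI* repeatedly gives a whole turn to the improvable state of largest index.

An action-selection strategy may be randomised, may use the history, and may know the whole MDP. Four particular strategies will appear.

- *Index-based* selection takes the improving action of smallest index.
- *Random* selection takes a uniformly random improving action, independently at each selected state.
- *Max-Q* selection takes an action of largest gain.
- *Max-V* selection takes an action $a$ for which $\pi[s\leftarrow a]$ is at the top of its line. This is the update of Geometric PI [6].

## III. Existing Bounds

For $k=2$ there is no action to select. In this case Simple PI can visit all $2^n$ policies [5]. Howard's PI, which switches every improvable state, was shown to be exponential by Fearnley [7], and recently by Zhong and Ye [8] on deterministic two-action MDPs. Two-action bounds hold trivially under every action-selection strategy, but they do not grow with $k$.

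For general $k$, Ashutosh et al. [3] prove the $\Omega(k^{n/2})$ bound mentioned above. For Simple PI they obtain $\Omega(k2^n)$ with index-based selection and $\Omega(2^n\log k)$ with random selection. Goenka et al. [9] construct two-state MDPs on which some variant visits all $k^2$ policies, and on which a max-Q variant visits $k$. They also bound every variant on deterministic MDPs by $\mathrm{poly}(n,k)\,(k-0.38)^n$, and ask whether general MDPs can exceed such bounds when $k\ge3$. Our main theorem shows that they can, under every action-selection strategy.

Known upper bounds suggest that action selection is powerful. With random selection, Howard's PI takes $(O(\sqrt{k\log k}))^n$ expected iterations [10], and Simple PI takes $O((2+\ln(k-1))^n)$ [11].

The same is true on acyclic MDPs, which include all three families in [3]. List the states so that transitions go to earlier states. Under max-Q selection, a switched state becomes improvable again only through a switch at an earlier state. The $i$-th state therefore switches at most $2^{i-1}$ times, whatever $k$ and the state selection are. So our generic bounds must use cycles.

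## IV. Building Blocks

### A. Actions from affine forms

We describe a value function $V$ by its scaled differences
$$d_i=\frac{V(s_i)-V(s_{i-1})}{\varepsilon^i},\qquad 1\le i\le n,$$
where $\varepsilon>0$ is small. This separation of scales is in the spirit of Klee–Minty cubes and deformed products [12], [13]. An affine form is *admissible* for $s_i$ if it can be written as
$$\varphi(d)=c+\lambda d_{i+1}-\sum_{l=j}^{i-1}\eta_ld_l,$$
where $1\le j\le i$, all $\eta_l>0$, and $\lambda\ge0$ (with $\lambda=0$ if $i=n$). The sum may be empty.

**Lemma 2 (Realising forms).** *Let $\varphi$ be admissible for $s_i$. For all small enough $\varepsilon$, there is an action at $s_i$ whose gain, under every policy, is*
$$\frac{\varepsilon^i}{1+\lambda/\varepsilon}\,\bigl(\varphi(d)-d_i\bigr).$$
*It moves with positive probability to each of $s_{j-1},\dots,s_{i-1}$, to $s_{i+1}$ if $\lambda>0$, and nowhere else.*

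*Proof.* Put $\theta_{j-1}=0$, $\theta_i=1$, and $\theta_l=\eta_l\varepsilon^{i-l}$ for $j\le l<i$. For small $\varepsilon$ this sequence is strictly increasing. Writing $V_l=V(s_l)$, summation by parts gives
$$\varepsilon^i(\varphi(d)-d_i)=\varepsilon^ic+\frac\lambda\varepsilon(V_{i+1}-V_i)+\sum_{l=j}^{i}(\theta_l-\theta_{l-1})(V_{l-1}-V_i).$$
Let $Z=1+\lambda/\varepsilon$. The action has reward $\varepsilon^ic/Z$. It moves to $s_{i+1}$ with probability $\lambda/(\varepsilon Z)$, and to $s_{l-1}$ with probability $(\theta_l-\theta_{l-1})/Z$. ∎

We identify such an action with its form. Taking it imposes the equation $d_i=\varphi(d)$, and it is improving exactly when $\varphi(d)>d_i$. A policy made of such actions terminates, since each can move to a lower index. Consequently, *every system $d_i=\varphi_i(d)$ of admissible equations has a unique solution*.

### B. A ladder

The next gadget makes a state pass through its actions one at a time, even if it always moves to the top of its line. Its role resembles that of the deceleration lanes in [14], [7]. Given $K\ge1$ and $\rho\ge4$, define for $1\le p\le K$
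$$E_p=2^{2K+1-p},\qquad w_p=\tfrac14\rho^{\,p-K},\qquad \alpha_p(z)=w_p\Bigl(2+\frac z{E_p}\Bigr).$$
Note that $E_p\ge4$, and that $\alpha_K$ does not depend on $\rho$. For $0\le p<K$ and $b,Y>0$, define the decreasing function
$$\beta[p,b,Y](x)=b-(b+Y)\frac{x}{w_{p+1}}.$$

**Lemma 3 (Ladder).**

- (a) *If $|z|\le4$, then $w_p\le\alpha_p(z)\le3w_p<1$.*
- (b) *$\alpha_p(-E_p)=w_p>\alpha_q(-E_p)$ for $q\ne p$.*
- (c) *If $z\le-E_1$, then $\alpha_1(z)>\alpha_q(z)$ for $q\ne1$.*
- (d) *If $\alpha_K(z)\le-E_K$, then $z<-E_1$.*
- (e) *Let $\beta=\beta[p,b,Y]$. Then $\beta(w_{p+1})=-Y$. If $p\ge1$ and $0\le x\le3w_p$, then $b-3(b+Y)/\rho\le\beta(x)\le b$.*

*Proof.* Parts (a) and (e) are immediate. In (b), $\alpha_q(-E_p)=w_q(2-2^{q-p})$. This is at most $0$ for $q>p$, and less than $2w_q<w_p$ for $q<p$. Part (c) follows from (b), because $\alpha_1$ has the smallest slope. For (d), $z\ge-E_1$ gives $\alpha_K(z)\ge(2-2^{K-1})/4>-E_K$. ∎

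## V. A Trajectory of Length $k^{n-O(\sqrt n)}$

We first build an $r$-digit counter that runs through all $k^r$ strings. It is driven by $r(k-1)$ auxiliary actions, which we call *probes*. The probes occupy $r$ further states, so a single counter would only give about $k^{n/2}$ iterations. The improvement comes from nesting many counters that all share the same probes.

### A. A counter

Take $K=k$. A string $a\in\{1,\dots,k\}^r$ imposes the equations
$$x_j=\alpha_{a_j}(x_{j+1}),\qquad 1\le j\le r,\tag{2}$$
on unknowns $x_1,\dots,x_r$ and $y=x_{r+1}$.

For $1\le i\le r$ and $1\le p<k$, define $Y_{ip}$ by requiring that $r-i$ applications of $\alpha_k$ map $-Y_{ip}$ to $-E_{p+1}$. These numbers do not depend on $\rho$, and $Y_{ip}\ge4$ by Lemma 3(d). Fix $\rho>3rk(1+\max Y_{ip})$, and put
$$b_{ip}=\frac{ik-p}{rk},\qquad \beta_{ip}=\beta[p,b_{ip},Y_{ip}].$$
The $b_{ip}$ are distinct multiples of $1/(rk)$ in $(0,1)$.

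We complete (2) with either $y=0$ or $y=\beta_{ip}(x_i)$. Both linear systems are nonsingular, because (2) makes $x_i$ an increasing function of $y$, while $\beta_{ip}$ is decreasing.

Suppose that $a$ has a digit smaller than $k$. Let $i$ be the last such position, and let $p=a_i$. For $i\le j\le r$, define
$$a^{j}=a_1\cdots a_{i-1}\,(p+1)\,\underbrace{1\cdots1}_{j-i}\,\underbrace{k\cdots k}_{r-j}.$$
The sequence $a,a^i,a^{i+1},\dots,a^r$ changes one digit at a time, and ends at the lexicographic successor of $a$.

**Lemma 4 (Incrementing the counter).**

1. *For the string $a$ with $y=0$, the number $\beta_{ip}(x_i)$ is positive and exceeds $\beta_{jq}(x_j)$ for all $(j,q)\ne(i,p)$.*
2. *For the string $a^j$ with $y=\beta_{ip}(x_i)$, we have $y\le-4$. Moreover, $x_j>\alpha_q(x_{j+1})$ for every $q$ other than the $j$-th digit of $a^j$.*

*Proof.* (1) By Lemma 3(a), $w_{a_j}\le x_j\le3w_{a_j}$ for all $j$. If $q<a_j$, then $\beta_{jq}(x_j)<0$. If $a_j\le q<k$, then $j\le i$, and Lemma 3(e) gives
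$$b_{jq}-\frac1{rk}<\beta_{jq}(x_j)\le b_{jq}.$$
Among these pairs, $(i,p)$ has the largest $b_{jq}$. The claim follows.

(2) Let $Y=Y_{ip}$ and $z_{r+1}=-Y$, and put $z_l=\alpha_k(z_{l+1})$ for $i<l\le r$. Then $z_{i+1}=-E_{p+1}$. By Lemma 3(d), $z_l<-E_1$ for $l\ge i+2$.

If $j=i$, the solution has $x_i=w_{p+1}$ and $x_l=z_l$ for $l>i$. The claim follows from Lemma 3(b).

If $j>i$, every digit after position $i$ is $1$ or $k$. By Lemma 3(c), the function at each such position $l$ maps $z_{l+1}$ to at least $z_l$. Suppose that $y>-Y$. Then $x_l>z_l$ for all $l>i$, so $x_i>w_{p+1}$. This gives $y=\beta_{ip}(x_i)<-Y$, a contradiction. Hence $y\le-Y\le-4$. The digits after position $j$ all equal $k$, so $x_{j+1}\le z_{j+1}<-E_1$, and Lemma 3(c) applies. ∎

### B. Construction of family $C(m,r,k)$

The MDP consists of $m$ *blocks* followed by $r$ *helpers* $H_1,\dots,H_r$. Block $t$ contains, in this order, a *flag* $F_t$, *digits* $X_{t,1},\dots,X_{t,r}$, and a *port* $P_t$. We write $f_t$, $x_{t,1},\dots,x_{t,r}$ and $y_t=x_{t,r+1}$ for their coordinates in $d$, and we set $y_0=0$. The blocks occupy $s_1,\dots,s_N$, where $N=m(r+2)$.

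Let $\delta>0$ be small and $M$ large. The block states have the following actions.

| State | Action | Form or effect |
|---|---|---|
| $F_t$ | off | $0$ |
| $F_t$ | on | $-1-y_{t-1}$ |
| $X_{t,j}$ | $p\in\{1,\dots,k\}$ | $w_p(-2f_t+x_{t,j+1}/E_p)-\delta\sum_{l<j}x_{t,l}$ |
| $P_t$ | idle | $0$ |
| $P_t$ | call | move to $H_1$ with reward $0$ |

The terms in $\delta$, here and below, serve only to make the forms admissible.

For $1\le i\le r$ and $1\le p<k$, define
$$\Psi_{ip}=\sum_{t=1}^mM^t\Bigl(-b_{ip}f_t-\frac{b_{ip}+Y_{ip}}{w_{p+1}}\,x_{t,i}-y_t-\delta\sum_{l=1}^rx_{t,l}\Bigr).$$
All of $d_1,\dots,d_N$ have negative coefficients, so $\Psi_{ip}$ is admissible for $s_{N+1}$, with $\lambda=0$. *Probe* $(i,p)$ has the reward and transition probabilities that Lemma 2 assigns to this form. It moves only to $s_0,\dots,s_N$, and its $Q$-value is
$$V(s_N)+\varepsilon^{N+1}\Psi_{ip}(d).\tag{3}$$

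We place the $k-1$ probes $(i,\cdot)$ at $H_i$. For $i<r$, the state $H_i$ has one more action, which moves to $H_{i+1}$ with reward $0$. Each policy thus leads from $H_1$ to exactly one probe, called the *selected* probe, and $V(H_1)$ is its $Q$-value. States with fewer than $k$ actions are padded with copies.

Every policy terminates. Indeed, a call leads to a probe, every probe can reach $s_0$ in one step, and all other actions in the blocks can move to a lower index.

### C. Policies

Block $t$ is *current* in a policy if $F_1,\dots,F_t$ are on, the other flags are off, and all ports except possibly $P_t$ are idle. The current block behaves like the counter of Section V-A.

**Proposition 5 (Isolation of the current block).** *Fix a policy in which block $t$ is current. Then $f_t=-1$ and $V(P_t)=V(s_N)$, and $d_1,\dots,d_N$ do not depend on $\varepsilon$. As $\delta\to0$ and $M\to\infty$, the coordinates $x_{t,1},\dots,x_{t,r},y_t$ converge to the solution of (2) for the string of block $t$, completed by*

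- *$y=0$, if $P_t$ is idle;*
- *$y=\beta_{ip}(x_i)$, if $P_t$ calls and probe $(i,p)$ is selected.*

*Moreover, $M^{-t}\Psi_{jq}(d)\to\beta_{jq}(x_j)-y$ for all $(j,q)$.*

*Proof.* Since $y_{t-1}=0$, we have $f_t=-1$.

In a later block, the flag and port coordinates are $0$. Its digits then satisfy a homogeneous admissible system, so their coordinates are also $0$. This gives $V(P_t)=V(s_N)$.

In an earlier block, the flag coordinate is $-1$ and the port coordinate is $0$. Its digit coordinates depend only on its own string and on $\delta$, and they stay bounded as $\delta\to0$. Therefore
$$M^{-t}\Psi_{jq}(d)=\beta_{jq}(x_{t,j})-y_t-\delta\sum_{l=1}^r x_{t,l}+O(1/M),$$
where the last term does not involve block $t$.

If $P_t$ is idle, then $y_t=0$. If it calls, then $V(H_1)=V(P_t)=V(s_N)$, so $\Psi_{ip}(d)=0$ by (3). In both cases block $t$ satisfies a linear system that does not involve $\varepsilon$ and converges to the stated nonsingular system. ∎

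### D. A long trajectory for PI

**Lemma 6 (Segments).** *Choose $\delta$ and $1/M$ small enough, and then $\varepsilon$ small enough. The following statements hold under every action-selection strategy.*

1. *Suppose that block $t$ is current and $P_t$ is idle. Let its string $a$ have its last digit smaller than $k$ at position $i$. Then turns of*
$$H_r,\dots,H_1,\ P_t,\ X_{t,i},\dots,X_{t,r}$$
*replace $a$ by its successor, and leave block $t$ current with $P_t$ calling.*
2. *If $t=m$, a further turn of $P_m$ makes this port idle.*
3. *If $t<m$, further turns of $F_{t+1},X_{t+1,1},\dots,X_{t+1,r},P_t$ make block $t+1$ current, with string $1\cdots1$ and all ports idle.*
4. *If block $t+1$ is current and all ports are idle, where $1\le t<m$, a turn of $F_{t+1}$ makes block $t$ current.*

*Proof.* Each step uses Lemma 1. We need only finitely many strict inequalities, so it suffices to check them in the limit of Proposition 5.

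(1) Let $p=a_i$. While all ports are idle, no block state leads to a helper. Hence the $Q$-values of the probes do not change during the helpers' turns. By backward induction, after the turn of $H_j$ its value is the largest $Q$-value of a probe at $H_j,\dots,H_r$. By (3) and Lemma 4(1), probe $(i,p)$ ends up selected, and $V(H_1)>V(s_N)=V(P_t)$. So the turn of $P_t$ ends with a call.

By Lemma 4(2), the $j$-th digit of $a^j$ is strictly best at the policy with string $a^j$. The turns of the digits therefore produce $a^i,\dots,a^r$. The same lemma shows that $y_t<-3$ at the end.

(2) The idle action has form $0>y_m$, so it is improving.

(3) While $F_{t+1}$ is off, we have $f_{t+1}=0<-1-y_t$. So the flag is switched on. This comparison holds whatever string block $t+1$ contains. Hence, for every such string, "off" has negative gain once the flag is on. In other words, $f_{t+1}>0$.

Since $y_{t+1}=0$, the ratios $u_j=x_{t+1,j}/f_{t+1}$ satisfy a system that depends only on $\delta$ and on the string $c$ of block $t+1$. As $\delta\to0$, it converges to
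$$u_j=w_{c_j}\bigl(-2+u_{j+1}/E_{c_j}\bigr),\qquad u_{r+1}=0.$$
Here all $u_j\le0$. For $u\le0$, the quantity $w_q(-2+u/E_q)$ is strictly decreasing in $q$. As $f_{t+1}>0$, action $1$ is strictly best at any digit that takes it. The turns of the digits thus produce $1\cdots1$.

Finally, consider the policy obtained by making $P_t$ idle. In it, block $t+1$ is current, so $f_{t+1}=-1$ and $d_1,\dots,d_N$ do not depend on $\varepsilon$. If $F_{t+1}=s_l$, then by (3) the gain of calling at $P_t$ is
$$V(H_1)-V(P_t)=\varepsilon^l\bigl(-1+O(\varepsilon)\bigr)<0.$$
So the turn of $P_t$ ends at this policy.

(4) Here $f_{t+1}=-1<0$, so "off" is improving. ∎

We now define a list of turns $\mathrm{Count}(t)$. It is run when block $t$ is current, its string is $1\cdots1$, and all ports are idle. It repeats the following $k^r-1$ times.

> Perform segment 1. If $t=m$, perform segment 2. Otherwise perform segment 3, then $\mathrm{Count}(t+1)$, then segment 4.

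By Lemma 6 and backward induction on $t$, each repetition increments block $t$ and ends with block $t$ current and all ports idle. The list does not depend on how actions are selected. Our state-selection strategy follows $\mathrm{Count}(1)$ and then continues as Simple PI. Each execution of segment 2 makes a switch, so there are at least $(k^r-1)^m$ iterations.

**Theorem 7 (Lower bound for every action-selection strategy).** *For all $n\ge1$ and $k\ge2$, there are an $n$-state, $k$-action MDP, an initial policy and a state-selection strategy such that PI takes at least $k^{\,n-4\sqrt n-2}$ iterations, however the improving actions are selected.*

*Proof.* The bound is below $1$ for $n\le19$, so assume $n\ge20$. Take $r=\lceil\sqrt n\rceil$ and $m=\lfloor(n-r)/(r+2)\rfloor$, so that $1\le m\le\sqrt n-1$. Pad $C(m,r,k)$ to $n$ states with states that terminate immediately. Then
$$rm\ge n-2r-1-2m\ge n-4\sqrt n-1.$$
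Since $m\le r\le2^{r-1}$, we have $(k^r-1)^m\ge k^{rm}(1-m2^{-r})\ge k^{rm}/2\ge k^{rm-1}$. ∎

## VI. Persistent Policy Iteration

Theorem 7 has the optimal base for every fixed $k$. We next obtain the optimal exponent for every fixed $n$, using a rule that is not tailored to the MDP.

### A. Construction

Let $n\ge2$, $k\ge3$ and $K=\lfloor(k-1)/2\rfloor$, and fix $\rho>3K(2+E_1)$. Put
$$b_p=2-p/K\quad(0\le p\le K),\qquad \beta_p=\beta[p,b_p,E_{p+1}]\quad(0\le p<K),\qquad \beta_K\equiv1.$$
By Lemma 3(e), if $1\le p\le K$ and $w_p\le x\le3w_p$, then
$$2\ge\beta_p(x)>\beta_{p+1}(x)>\dots>\beta_K(x)=1,\qquad \beta_q(x)<0\ \text{ for } q<p.\tag{4}$$

In the MDP $D(n,k)$, state $s_i$ has the actions
$$\mathsf A_p:\ \alpha_p(d_{i+1})\quad(1\le p\le K),\qquad\quad \mathsf B_p:\ \beta_p(d_{i-1})+d_{i+1}-1\quad(0\le p\le K),$$
where $d_0=0$ and $d_{n+1}=1$ are constants. The actions $\mathsf A_1,\dots,\mathsf A_K$ receive the smallest indices, in this order.

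If $k$ is even, we add an action whose form is that of $\mathsf B_0$ minus $1$. It has negative gain whenever $\mathsf B_0$ is not improving, so it needs no separate treatment.

We write policies as strings, and abbreviate $\mathsf B_K$ to $\omega$. If $s_i,\dots,s_n$ all take $\omega$, then $d_i=\dots=d_n=1$.

### B. Lower bounds

**Lemma 8 (Strictly best actions).** *Suppose that a policy ends with one of the following suffixes, where the underlined action is at $s_i$ and $\omega^*$ is a possibly empty run of $\omega$. Then the underlined action is strictly best.*

1. *$\underline\omega\,\omega^*$, provided that $d_{i-1}\ge1$.*
2. *$\mathsf A_p\,\underline{\mathsf B_p}\,\omega^*$.*
3. *$\mathsf A_p\,\mathsf B_{p-1}\,\underline{\mathsf B_0}\,\omega^*$.*
4. *$\underline{\mathsf A_q}\,\mathsf B_{q-1}\,\omega^*$, provided that $i=1$ or $s_{i-1}$ takes some $\mathsf A_p$.*

*In cases 2 and 3, no state after $s_i$ is improvable.*

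The proof is a direct computation, given in Appendix A. Call a turn of $s_n$ *long* if it starts at a policy that ends in $\mathsf A_q\mathsf B_{q-1}$ for some $q$.

**Lemma 9 (Segments for Persistent PI).** *Let $2\le i\le n$, and let $u$ be any string of $i-2$ actions. If Persistent PI begins a turn at $u\,\mathsf A_p\mathsf B_{p-1}\,\omega^{n-i}$, it later ends a turn at $u\,\mathsf A_p\mathsf B_p\,\omega^{n-i}$. In between it makes at least $K^{n-i}$ long turns.*

*Proof.* We use backward induction on $i$. For $i=n$, the claim follows from Lemma 8(2).

Let $i<n$. By Lemma 8(1), no state after $s_{i+1}$ is improvable. By Lemma 8(3), $s_{i+1}$ receives a turn that ends with $\mathsf B_0$, after which no state beyond $s_i$ is improvable.

The following now happens for $q=1,\dots,K$. The states after $s_i$ take $\mathsf B_{q-1}\omega^*$, and none of them is improvable. By Lemma 8(4), $s_i$ receives a turn that ends with $\mathsf A_q$. By induction, at least $K^{n-i-1}$ long turns follow, leading to $u\,\mathsf A_p\mathsf A_q\mathsf B_q\,\omega^*$. By Lemma 8(2), again no state beyond $s_i$ is improvable.

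After round $K$, all states beyond $s_i$ take $\omega$. By Lemma 8(2), $s_i$ then receives a turn that ends with $\mathsf B_p$. ∎

**Theorem 10 (Persistent PI lower bounds).** *On $D(n,k)$, started from $\mathsf A_1\mathsf B_0\,\omega^{n-2}$, Persistent PI takes at least*

- *$K^{n-1}$ iterations under every action-selection strategy;*
- *$K^{n-1}\ln(K+1)$ expected iterations under random selection;*
- *$K^n$ iterations under index-based selection.*

*After self-loops are added at $s_n$, it also takes at least $K^n$ iterations under max-Q selection.*

*Proof.* As in the proof of Lemma 9, $s_1$ passes through $\mathsf A_1,\dots,\mathsf A_K$, and each of these starts a segment with $i=2$. So there are at least $K^{n-1}$ long turns, none of them empty.

Consider a long turn in which $s_{n-1}$ takes $\mathsf A_q$. Each action $\mathsf A_j$ at $s_n$ gives $d_n=\alpha_j(1)\in(0,1)$. Each $\mathsf B_j$ with $j\ge q$ gives $d_n\in[1,2]$, because $\beta_j\circ\alpha_q$ maps this interval into itself. In all these cases $w_q\le d_{n-1}\le3w_q$. By (4), the line is therefore ordered from the top as
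$$\mathsf B_q\succ\dots\succ\mathsf B_K\succ\mathsf A_K\succ\dots\succ\mathsf A_1.$$
All other actions, including the initial $\mathsf B_{q-1}$, lie below these.

Index-based selection thus visits each of $\mathsf A_1,\dots,\mathsf A_K$. Under random selection, for $j\le K+1$, the first action chosen from among the top $j$ is uniform on them. So the $j$-th best action is visited with probability $1/j$, and the expected length of the turn exceeds $\ln(K+1)$.

For max-Q we rescale gains by self-loops, a device also used in [9], [15]. Replace the action of index $j$ at $s_n$ by one that executes it with probability $\tau^j$, and otherwise stays at $s_n$ with no reward. All policy values are unchanged, and the gain of this action is multiplied by $\tau^j$. For small $\tau>0$, max-Q and index-based selection agree at $s_n$ under every policy. ∎

For example, on $D(3,5)$ the turns pass through the following policies, read row by row.
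$$\begin{array}{ccccccc}
\mathsf A_1\mathsf B_0\mathsf B_2&\mathsf A_1\mathsf B_0\mathsf B_0&\mathsf A_1\mathsf A_1\mathsf B_0&\mathsf A_1\mathsf A_1\mathsf B_1&\mathsf A_1\mathsf A_2\mathsf B_1&\mathsf A_1\mathsf A_2\mathsf B_2&\mathsf A_1\mathsf B_1\mathsf B_2\\
\mathsf A_2\mathsf B_1\mathsf B_2&\mathsf A_2\mathsf B_1\mathsf B_0&\mathsf A_2\mathsf A_1\mathsf B_0&\mathsf A_2\mathsf A_1\mathsf B_1&\mathsf A_2\mathsf A_2\mathsf B_1&\mathsf A_2\mathsf A_2\mathsf B_2&\mathsf A_2\mathsf B_2\mathsf B_2
\end{array}$$

### C. Matching upper bounds

Let $h(u)=1+\frac12+\dots+\frac1u$, with $h(0)=0$. The following bounds allow any number of states to be switched at once.

**Theorem 11 (Upper bounds for every state-selection strategy).** *On every $n$-state, $k$-action MDP, and under every state-selection strategy, PI takes at most $nk^{n-1}$ iterations with max-V selection. With random selection it takes at most $n(n+1)k^{n-1}h(k-1)$ expected iterations.*

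*Proof.* Suppose that $\pi'$ arises from $\pi$ by switching each $s\in W$ to an improving action $a_s$. We first show, by an argument of Mansour and Singh [16], that
$$\pi'\succeq\pi[s\leftarrow a_s]\quad\text{for some }s\in W.\tag{5}$$
This is trivial if $|W|=1$. Otherwise, if $\pi(s)$ were improving at $\pi'$ for all $s\in W$, we would have $\pi\succ\pi'$. So some $s\in W$ satisfies $\pi'\succeq\pi'[s\leftarrow\pi(s)]$. The latter policy arises by switching $W\setminus\{s\}$, and (5) follows by induction.

There are $nk^{n-1}$ lines. For a line $\ell$, let $u_\ell$ count the policies on $\ell$ whose sum of values exceeds that of the current policy. No $u_\ell$ ever increases. For the line through the current policy in direction $s$, $u_\ell$ is the number of improving actions at $s$. Under max-V selection, (5) shows that some positive $u_\ell$ becomes zero in each iteration. This proves the first bound.

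For random selection, let $\Phi=\sum_\ell h(u_\ell)$, so that $0\le\Phi\le nk^{n-1}h(k-1)$. If $s\in W$ has $u$ improving actions, list them from worst to best on their line. Let $a_s$ be the $\lceil\xi_su\rceil$-th, where the $\xi_s$ are independent and uniform on $(0,1]$.

For the state given by (5), $u_\ell$ falls by at least $\xi_su$, so $h(u_\ell)$ falls by at least $\xi_s$. Thus $\Phi$ falls by at least $\min_{s\in W}\xi_s$, whose conditional expectation is at least $1/(n+1)$. The second bound follows. ∎

Theorems 10 and 11, together with the trivial bound $k^n$, give the table in Section I.

## VII. Simple Policy Iteration

Under random selection, persistence raises the base of the exponential from at most $2+\ln(k-1)$ to about $k/2$ or more. An acyclic version of $D(n,k)$ shows that the former base is asymptotically exact. This improves the $\Omega(2^n\log k)$ bound of [3]. Milatz [17] proved related polylogarithmic bounds for a different rule, Random-Edge, on polytopes of constant corank.

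### A. Construction

Let $k$ be large and $K=\lceil(1+\ln k)^2\rceil$. Define $w_p$ and $\beta_p$ as in Section VI-A for this $K$. Put
$$N_p=\bigl\lceil K(k/K)^{(K+1-p)/K}\bigr\rceil,\qquad 1\le p\le K+1,$$
so that $N_1=k$ and $N_{K+1}=K$.

In the MDP $J(n,k)$, for each $1\le p\le K$, state $s_i$ has one action $\mathsf B_p$ with form $\beta_p(d_{i-1})$, where $d_0=1$. It also has $N_p-N_{p+1}$ copies of an action $\mathsf A_p$ with constant form $w_p$. This makes $k$ actions in all.

### B. Lower bound

**Theorem 12 (Simple PI lower bound).** *There is an absolute constant $k_0$ such that the following holds for all $k\ge k_0$ and all $n\ge 1$. On $J(n,k)$, started from $\mathsf B_1\cdots\mathsf B_1$, Simple PI with random selection takes at least $(\ln k-2\ln\ln k-2)^n$ expected iterations.*

*Proof.* Call a switch from some $\mathsf A_p$ to some $\mathsf A_q$ a *climb*; necessarily $q>p$. Just before such a climb at $s_{i-1}$, the state $s_i$ is not improvable, so it takes $\mathsf B_p$ by (4). Just after it, $d_i=\beta_p(w_q)<0$.

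Simple PI does not switch an earlier state while $s_i$ is improvable, so the forms at $s_i$ keep their values during this time. The switches at $s_i$ therefore form a random ascent of a fixed order, starting below all the $\mathsf A$-actions. The state $s_1$ makes such an ascent from the initial policy.

At most $N_j$ actions are as good as $\mathsf A_j$ or better, so an ascent visits $\mathsf A_j$ with probability at least $1-N_{j+1}/N_j$. The visited $\mathsf A$-actions are consecutive in the ascent, since each $\mathsf B$-form is negative or at least $1$.

Let $t_j=\ln(N_j/N_{j+1})$. Then $\sum_jt_j=\ln(k/K)$ and $0\le t_j\le(1+\ln k)/K$. Conditional on the past, the expected number of climbs in an ascent is therefore at least
$$\sum_{j=1}^K(1-e^{-t_j})-1\ \ge\ \ln\frac kK-\frac{(1+\ln k)^2}{2K}-1\ \ge\ \ln\frac kK-\frac32=:\mu.$$
For large $k$ we have $\mu\ge\ln k-2\ln\ln k-2>0$. Different climbs at $s_{i-1}$ start disjoint ascents at $s_i$. By induction, $s_i$ makes at least $\mu^i$ climbs in expectation. ∎

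## VIII. Conclusion and Future Work

No action-selection strategy lowers the base of the trivial bound $k^n$ without help from state selection. For fixed $n$, the best strategy saves a factor of order $k$, random selection saves a factor of order $k/\log k$, and max-Q saves only a constant. The much smaller known bounds for random selection thus depend on how it is paired with state selection. Merely letting Simple PI finish with one state before moving to another destroys its bound.

Three questions are left open here. The first is to close the gap between $k^{n-O(\sqrt n)}$ and $nk^{n-1}$. The second is whether a natural rule attains base $k$: the strategy in Theorem 7 follows a prescribed list, and for Persistent PI we obtain only base about $k/2$. The third is how the complexity of Howard's PI depends on $k$ under the best action selection, on which our constructions give no information.

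## References

[1] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[2] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[3] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

[4] R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M. G. Bellemare. The value function polytope in reinforcement learning. In *Proc. ICML*, 2019.

[5] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *INFORMS Journal on Computing*, 6:188–192, 1994.

[6] Y. Wu and J. A. De Loera. Geometric policy iteration for Markov decision processes. In *Proc. KDD*, 2022.

[7] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, 2010.

[8] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

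[9] R. Goenka, E. Gupta, S. Khyalia, P. Agarwal, M. S. Wajid, and S. Kalyanakrishnan. Upper bounds for all and max-gain policy iteration algorithms on deterministic MDPs. arXiv:2211.15602, 2022.

[10] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[11] S. Kalyanakrishnan, N. Misra, and A. Gopalan. Randomised procedures for initialising and switching actions in policy iteration. In *Proc. AAAI*, 2016.

[12] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 1972.

[13] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[14] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proc. LICS*, 2009.

[15] Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. In *Proc. ISAAC*, 2023.

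[16] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI*, 1999.

[17] M. Milatz. Random walks on polytopes of constant corank. arXiv:1802.09324, 2018.

## Appendix

### A. Proof of Lemma 8

In cases 1–3 we have $d_{i+1}=1$. The forms at $s_i$ therefore evaluate to $\alpha_q(1)<1$ and $\beta_q(d_{i-1})$.

*Case 1.* Here $d_i=1$. For $q<K$ we have $d_{i-1}\ge1>w_{q+1}$, so $\beta_q(d_{i-1})<0$.

*Case 2.* The coordinate $d_i$ is the unique fixed point of the non-increasing function $\beta_p\circ\alpha_p$. By Lemma 3(a) and (4), this function maps $[1,2]$ into itself. Hence $1\le d_i\le2$ and $w_p\le d_{i-1}\le3w_p$. By (4), $\mathsf B_p$ is strictly best.

*Case 3.* Write $y=d_{i-1}$. The equations give $d_i=\beta_0(y)$ and
$$y=\beta_{p-1}(\alpha_p(y))+\beta_0(y)-1.$$
If $y\ge0$, then $\alpha_p(y)\ge w_p$, and the right-hand side is at most $-E_p+2-1<0$. This is a contradiction, so $y<0$. Among the $\beta_q$, the function $\beta_0$ has both the largest intercept and the most negative slope. Thus $\beta_0(y)>\beta_q(y)$ for $q\ne0$, and $d_i>2$.

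In cases 2 and 3 we found $d_i\ge1$, so case 1 applies to every later state.

*Case 4.* The equations $d_i=\alpha_q(d_{i+1})$ and $d_{i+1}=\beta_{q-1}(d_i)$ have the unique solution $d_i=w_q$, $d_{i+1}=-E_q$. By Lemma 3(b), the other $\mathsf A$-actions have negative gain. The coordinate $d_{i-1}$ is either $0$ or $\alpha_p(w_q)>0$. So every $\mathsf B$-form at $s_i$ is at most $2-E_q-1<0<d_i$. ∎

### B. Discounted rewards

Fix one of our MDPs. Since every policy terminates, each gain is continuous in the discount factor $\gamma$ at $\gamma=1$. The ends of the turns, the orders within lines that we use, and the max-Q choices are determined by finitely many strict inequalities between gains. These inequalities persist for $\gamma$ close to 1. Copies of an action remain identical, and $J(n,k)$ remains acyclic. Hence, as in [3, Appendix C], Theorems 7, 10 and 12 hold for all $\gamma$ sufficiently close to 1. Theorem 11 uses only (1), and holds for every $\gamma<1$.
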